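# The exact price of step sizes in primal-dual splitting for composite monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of $\tau\sigma\|K\|^2$ on which primal-dual splitting algorithms converge has been enlarged repeatedly, recently to $(0,4)$ by Chang, Yang, Bai and Cao. We determine the best rate that any deterministic algorithm can achieve with a given pair of step sizes $\tau,\sigma>0$. Let $\|K\|\le L$, and let $R_x,R_y$ bound the primal and dual distances to a solution. For composite monotone inclusions, the minimax gap after $N$ evaluations of each resolvent and linear operator is asymptotically $\max\{1,\tau\sigma L^2\}(R_x^2/\tau+R_y^2/\sigma)/(4N)$. Thus every pair of step sizes is usable, but every product $\tau\sigma L^2>1$ is strictly suboptimal. For convex optimization problems, the minimax gap is asymptotically $LR_xR_y/(2N)$ for every pair of step sizes, and no adaptive step size rule improves on it. We also find the exact constants when only one operator is a subdifferential. One algorithm, which evaluates each operator once per iteration, attains all four constants. Finally, we show that constant step sizes permit $\mathcal O(1/N^2)$ acceleration under strong convexity, but not under strong monotonicity.

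**Keywords** Primal-dual splitting algorithm · composite monotone inclusion problem · step size · convex combination · oracle complexity

**Mathematics Subject Classification** 47H05 · 65K10 · 65Y20 · 90C25

## 1 Introduction

Let $A$ and $B$ be maximal monotone operators on real Hilbert spaces $\mathcal H$ and $\mathcal G$, and let $K:\mathcal H\to\mathcal G$ be linear with $\|K\|\le L$, where $L>0$. Put $C=B^{-1}$. The composite monotone inclusion problem (CMIP) $0\in Ax+K^*BKx$ has the primal-dual form

$$\text{find }(x,y)\text{ such that}\quad 0\in Ax+K^*y,\qquad 0\in Cy-Kx. \tag{1.1}$$

If $A=\partial g$ and $B=\partial f$ for proper closed convex functions $g$ and $f$, then (1.1) is the optimality system of $\min_x g(x)+f(Kx)$. Its solutions are the saddle points of

$$\mathcal L(x,y)=g(x)+\langle Kx,y\rangle-f^*(y).$$

A primal-dual splitting algorithm (PDSA) with step sizes $\tau,\sigma>0$ accesses the problem through the four maps

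$$J_{\tau A}=(I+\tau A)^{-1},\qquad J_{\sigma C}=(I+\sigma C)^{-1},\qquad K,\qquad K^*. \tag{1.2}$$

We call it *frugal* if it evaluates each of them once per iteration.

### 1.1 Related work

The PDSA of Chambolle and Pock [6], extended to CMIPs by Vũ [22], is classically analyzed with $\tau\sigma L^2$ at most $1$. For convex problems, the golden ratio algorithm of Chang and Yang [8] raises this limit to $(1+\sqrt5)/2$. Larger regions for the Chambolle–Pock method itself are given in [2, 20]. Chang, Yang, Bai and Cao [9] combine a convex combination with an extrapolation. Their frugal PDSA solves general CMIPs when $\tau\sigma L^2<(2-\theta)(2-\eta)$, where $\theta,\eta\in(0,2)$, so the product can approach $4$. They report numerical gains from larger steps and ask how their method can be accelerated under strong monotonicity.

For $K=I$, Ryu [19] showed that a frugal splitting which stores one vector and converges for all monotone operators must have $\tau\sigma=1$. Nilsson, Åkerman and Giselsson [15] proved that this restriction disappears when the first operator is a subdifferential. They obtained $\mathcal O(1/N)$ ergodic rates for convex problems, as well as new Chambolle–Pock-type methods. Cocoercivity also relaxes the restriction [5]. Projective splitting [1, 10] allows arbitrary step sizes, at the cost of inner products and two evaluations of both $K$ and $K^*$ per iteration. These works do not identify the best rate possible with the given resolvents.

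The order $1/N$ is optimal for bilinear saddle point problems [13, 17]. With tuned step sizes and maximal over-relaxation, the estimate of Chambolle and Pock [7] gives a gap of $LR_xR_y/N$. For a single monotone operator, Park and Ryu [18] found the exact complexity of reducing the fixed-point residual.

### 1.2 Motivation and contributions

Larger step sizes are sought in the hope of faster algorithms. This raises two questions. Is there a last admissible value of $\tau\sigma L^2$? What is the best rate attainable with a given pair $(\tau,\sigma)$? Let $\mathcal E_N$ be the smallest worst-case gap that a deterministic algorithm can guarantee with $N$ evaluations of each map in (1.2). Our results are as follows.

(i) There is no last admissible value. For all $\tau,\sigma>0$ we give a frugal PDSA that converges weakly on every solvable CMIP (Theorem 4.1).

(ii) Our main result, Theorem 5.1, gives two-sided bounds on $\mathcal E_N$ that determine $\lim_{N\to\infty}N\mathcal E_N$ for all $\tau,\sigma>0$:

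| | $B$ maximal monotone | $B=\partial f$ |
|---|---|---|
| $A$ maximal monotone | $\frac14\max\{1,\tau\sigma L^2\}\big(R_x^2/\tau+R_y^2/\sigma\big)$ | $\frac14\big(R_x^2/\tau+\tau L^2R_y^2\big)$ |
| $A=\partial g$ | $\frac14\big(\sigma L^2R_x^2+R_y^2/\sigma\big)$ | $\frac12LR_xR_y$ |

The step size of an operator drops out of the limit exactly when that operator is assumed to be a subdifferential. For general CMIPs the limit is at least
$$\tfrac12LR_xR_y\max\{(\tau\sigma L^2)^{1/2},(\tau\sigma L^2)^{-1/2}\}.$$
At $\tau\sigma L^2=4$, therefore, every algorithm is asymptotically at least twice as slow in the worst case as the best tuned one. For convex problems the step sizes enter only through a term of order $1/N^2$, and we determine $\mathcal E_N$, including this term, up to absolute constants.

(iii) For convex problems with $g$ strongly convex, every constant pair of step sizes yields the rate $\mathcal O(1/N^2)$. For CMIPs with $A$ strongly monotone, no algorithm with constant step sizes does (Theorem 6.1).

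### 1.3 Organization

Section 2 defines the complexity model and reduces the problem to $K=I$. Section 3 presents the algorithm and its basic properties, and Section 4 analyzes its convergence. Section 5 proves the matching lower bounds. Section 6 discusses acceleration, and Section 7 concludes.

## 2 Preliminaries

We use standard facts from [3]. In particular, the resolvents of maximal monotone operators are exactly the maps $(I+R)/2$ with $R$ nonexpansive and everywhere defined, and

$$J_{\sigma T^{-1}}(r)=r-\sigma J_{T/\sigma}(r/\sigma). \tag{2.1}$$

We also use Moreau's theorem [12] that a nonexpansive gradient of a convex function is a proximal operator. A *subdifferential* always means that of a proper closed convex function. The inverse of a subdifferential is again one.

We take the origin as the starting point and fix $R_x,R_y>0$.

**Assumption 2.1.** Problem (1.1) has a solution with $\|x^\star\|\le R_x$ and $\|y^\star\|\le R_y$.

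Accuracy is measured by the restricted gap function (cf. [14])

$$\operatorname{Gap}(\bar x,\bar y)=\sup\big\{\langle a+K^*y,\bar x-x\rangle+\langle b-Kx,\bar y-y\rangle\big\}, \tag{2.2}$$

where the supremum is over $a\in Ax$ and $b\in Cy$ with $\|x\|\le R_x$ and $\|y\|\le R_y$. For convex problems, the expression in braces is at most $\mathcal L(\bar x,y)-\mathcal L(x,\bar y)$. Our upper bounds for those problems hold for this larger quantity too.

We consider four classes, named MM, SM, MS and SS. The first letter describes $A$ and the second $B$, with M for maximal monotone and S for subdifferential. An *$N$-call algorithm* is a deterministic procedure that knows $\tau,\sigma,L,R_x,R_y$, evaluates each map in (1.2) at most $N$ times, and returns a pair $(\bar x,\bar y)$. Its queries and output may depend arbitrarily on earlier answers. For each class, with $\mathcal H=\mathcal G=\ell^2$, set

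$$\mathcal E_N=\inf_{N\text{-call algorithms}}\ \sup_{(A,B,K)}\operatorname{Gap}(\bar x,\bar y),$$

where the instances satisfy $\|K\|\le L$ and Assumption 2.1. Our upper bounds hold in all Hilbert spaces.

Define

$$\bar p=\max\{1/\tau,\sigma L^2\},\quad \bar q=\max\{1/\sigma,\tau L^2\},\quad D=\bar pR_x^2+\bar qR_y^2,\quad \kappa=\frac{D}{LR_xR_y}.$$

Since $\bar p\bar q\ge L^2$, we have $\kappa\ge2$. To each class we attach the weights

$$(p,q)=\begin{cases}(\bar p,\ \bar q)&\text{for MM},\\ (\sigma L^2,\ 1/\sigma)&\text{for SM},\\ (1/\tau,\ \tau L^2)&\text{for MS},\\ (LR_y/R_x,\ LR_x/R_y)&\text{for SS},\end{cases} \tag{2.3}$$

and the numbers

$$\Gamma=\tfrac14(pR_x^2+qR_y^2),\qquad m=\big\lceil2\max\{\bar p/p,\ \bar q/q\}\big\rceil. \tag{2.4}$$

The four values of $\Gamma$ are the entries of the table in Section 1.2.

**Remark 2.1 (Scaling).** Dividing $A,C,K$ by $L$ reduces the problem to $L=1$, with step sizes $\tau L$ and $\sigma L$. More generally, one may pass to $A(R_x\cdot)/(LR_y)$, $C(R_y\cdot)/(LR_x)$ and $K/L$. This gives $L=R_x=R_y=1$, with step sizes $\tau LR_y/R_x$ and $\sigma LR_x/R_y$. The gap, $\Gamma$ and $D$ are divided by $LR_xR_y$, while $\kappa$ and $m$ are unchanged.

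The following reduction is a symmetric form of a construction of O'Connor and Vandenberghe [16]. Let $L=1$, and define isometries into $\mathcal G\times\mathcal H$ by

$$Ex=\big(Kx,(I-K^*K)^{1/2}x\big),\qquad Fy=(y,0).$$

Then $F^*E=K$. Let $\mathbf A$ and $\mathbf C$ have the graphs $\{(Ex,\mathbf a):E^*\mathbf a\in Ax\}$ and $\{(Fy,\mathbf b):F^*\mathbf b\in Cy\}$.

**Lemma 2.1.** *The following statements hold.*

*(a) $\mathbf A$ and $\mathbf C$ are maximal monotone, with $J_{\tau\mathbf A}=EJ_{\tau A}E^*$ and $J_{\sigma\mathbf C}=FJ_{\sigma C}F^*$. If $A=\partial g$, then $\mathbf A=\partial\mathbf g$, where $\mathbf g(Ex)=g(x)$ and $\mathbf g=+\infty$ off the range of $E$. The analogous statement holds for $\mathbf C$.*

*(b) The solutions of (1.1) for $(\mathbf A,\mathbf C,I)$ are the pairs $(Ex^\star,Fy^\star)$, where $(x^\star,y^\star)$ solves the original problem. The expression in (2.2) is unchanged when $K$ is replaced by $I$, $E$ is applied to $x,a,\bar x$, and $F$ is applied to $y,b,\bar y$. The values of $\mathcal L$ are preserved in the same way.*

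*(c) An iteration for $(\mathbf A,\mathbf C,I)$ that starts from zero and uses only linear combinations and resolvents can be run using (1.2). Each call of $J_{\tau\mathbf A}$ costs one call of $J_{\tau A}$ and one of $K$. Each call of $J_{\sigma\mathbf C}$ costs one call of $J_{\sigma C}$ and one of $K^*$.*

*Proof.* Monotonicity follows from $\langle Ex-Ex',\mathbf a-\mathbf a'\rangle=\langle x-x',E^*\mathbf a-E^*\mathbf a'\rangle$. For any $\mathbf r$, the point $x=J_{\tau A}E^*\mathbf r$ satisfies $E^*(\mathbf r-Ex)/\tau\in Ax$. This gives the resolvent formula, and maximality follows from Minty's theorem. The argument for $\mathbf C$ is the same. The rest of (a) and (b) follows from the definitions and from $E^*E=I$, $F^*F=I$, $F^*E=K$.

For (c), store a vector $Ex+Fy$ as $(x,y,Kx,K^*y)$. Its images under $E^*$ and $F^*$ are $x+K^*y$ and $Kx+y$, which require no new evaluation. Storing a resolvent output $Ex$ or $Fy$ requires only $Kx$ or $K^*y$, respectively. ∎

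In particular, the square root in the definition of $E$ is never computed.

## 3 A new PDSA and its properties

By Remark 2.1 and Lemma 2.1, we may assume in this section that $L=1$, $\mathcal G=\mathcal H$ and $K=I$.

### 3.1 Virtual resolvent steps

Suppose that only the resolvent $J_{\lambda T}$ of an operator $T$ is available. We define a sequence of *virtual calls* with weights $w_1,w_2,\ldots>0$. A call receives a point $r$ and a *virtual step* $h>0$, and returns a pair $(x,a)$ with $x+ha=r$. Let $(\bar x,\bar a)$ be the weighted average of the pairs returned earlier, or zero at the first call. The pair returned is

$$x=\begin{cases}\bar x+\dfrac h\lambda\Big(J_{\lambda T}\big(\tfrac\lambda hr+(1-\tfrac\lambda h)\bar x\big)-\bar x\Big),&h\ge\lambda,\\[2mm] J_{\lambda T}\big(r+(\lambda-h)\bar a\big),&h\le\lambda,\end{cases}\qquad a=\frac{r-x}h. \tag{3.1}$$

For $h=\lambda$ this is an ordinary resolvent step. For $h>\lambda$ it is a convex combination followed by an extrapolation, the two operations combined in [9]. That case is a form of Güler's accelerated proximal step [11], whose use in primal-dual methods was developed by Valkonen [21]. The case $h<\lambda$ is its Fenchel dual.

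The pair $(x,a)$ need not lie in the graph of $T$. For a subdifferential, however, the subgradient inequality still holds on average.

**Lemma 3.1.** *Let $T=\partial\varphi$. Suppose that the $n$th call has virtual step $h_n$ and returns $(x_n,a_n)$, and that*

$$w_n\max\{h_n/\lambda,\ \lambda/h_n\}\le\Lambda_n:=w_1+\dots+w_n\qquad(1\le n\le N). \tag{3.2}$$

*Let $(\bar x_n,\bar a_n)$ be the weighted average of the first $n$ pairs. Then, for all $x\in\operatorname{dom}\varphi$,*

$$\sum_{n=1}^Nw_n\langle a_n,x_n-x\rangle\ge\Lambda_N\big(\varphi(\bar x_N)-\varphi(x)\big). \tag{3.3}$$

*Proof.* We show by induction that

$$U_n:=\Lambda_n\big(\varphi(\bar x_n)+\varphi^*(\bar a_n)\big)\le\sum_{i=1}^nw_i\langle a_i,x_i\rangle. \tag{3.4}$$

For $n=1$, condition (3.2) forces $h_1=\lambda$, and (3.4) is the Fenchel–Young equality.

Let $n\ge2$ and $t=\max\{h_n/\lambda,\lambda/h_n\}$. Let $\tilde x$ be the output of $J_{\lambda T}$ in the $n$th call, and write its argument as $\tilde x+\lambda\tilde a$. Then $\tilde a\in\partial\varphi(\tilde x)$, and (3.1) gives

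$$(x_n,a_n)=\begin{cases}\big(t\tilde x-(t-1)\bar x_{n-1},\ \tilde a\big),&h_n\ge\lambda,\\ \big(\tilde x,\ t\tilde a-(t-1)\bar a_{n-1}\big),&h_n\le\lambda.\end{cases}$$

Exchanging $\varphi$ with $\varphi^*$ and $x$ with $a$ interchanges these cases and preserves (3.4), so it suffices to treat the first. There

$$\Lambda_n\bar x_n=(\Lambda_n-tw_n)\bar x_{n-1}+tw_n\tilde x,\qquad \Lambda_n\bar a_n=\Lambda_{n-1}\bar a_{n-1}+w_n\tilde a.$$

All coefficients are nonnegative by (3.2), and $U_{n-1}$ is finite by the induction hypothesis. Convexity gives

$$\begin{aligned}U_n-U_{n-1}&\le w_n\big(\varphi(\tilde x)+\varphi^*(\tilde a)\big)+w_n(t-1)\big(\varphi(\tilde x)-\varphi(\bar x_{n-1})\big)\\&\le w_n\langle\tilde a,\tilde x\rangle+w_n(t-1)\langle\tilde a,\tilde x-\bar x_{n-1}\rangle=w_n\langle a_n,x_n\rangle.\end{aligned}$$

This proves (3.4). To obtain (3.3), subtract $\Lambda_N\langle\bar a_N,x\rangle$ and use $\varphi^*(\bar a_N)-\langle\bar a_N,x\rangle\ge-\varphi(x)$. ∎

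### 3.2 The algorithm

The parameters are $p,q>0$ and a positive sequence $(c_n)_{n\ge1}$, subject to the following conditions for all $n\ge1$.

- **(C1)** The sequence $c_n$ is nondecreasing, $c_n/n$ is nonincreasing, and $c_n^2\le pq$.
- **(C2)** $c_n\max\{\bar p/p,\bar q/q\}\le\max\{1,n/2\}$.
- **(C3)** Either $A$ is a subdifferential or $c_n\le\min\{p\tau,q/\tau\}$. Either $C$ is a subdifferential or $c_n\le\min\{q\sigma,p/\sigma\}$.

Put $c_0=0$, $\alpha_n=c_{n-1}+c_n$ and $\beta_n=2c_n$. Virtual calls of $A$ use $J_{\tau A}$ and the weights $\alpha_n$. Those of $C$ use $J_{\sigma C}$ and the weights $\beta_n$.

---

**Algorithm 3.1 (PDSA with arbitrary step sizes).**

*Step 0.* Set $\xi=\eta=0$ and $n=1$.

*Step 1.* Let $h_n$ be the point of $[c_n/p,\,q/c_n]$ nearest to $\tau$. Take a solution $(v,u)$ of
$$pv-c_{n-1}u=\xi,\qquad qu-c_{n-1}v=\eta.$$
Obtain $(x_n,a_n)$ from a virtual call of $A$ at $v-h_nu$ with step $h_n$. Set $\xi\leftarrow\xi-\alpha_na_n$ and $\eta\leftarrow\eta+\alpha_nx_n$.

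*Step 2.* Let $k_n$ be the point of $[c_n/q,\,p/c_n]$ nearest to $\sigma$. Take a solution $(v,u)$ of
$$pv+c_nu=\xi,\qquad qu+c_nv=\eta.$$
Obtain $(y_n,b_n)$ from a virtual call of $C$ at $u+k_nv$ with step $k_n$. Set $\xi\leftarrow\xi-\beta_ny_n$ and $\eta\leftarrow\eta-\beta_nb_n$.

*Step 3.* Increase $n$ by one and go to Step 1.

---

After $N$ iterations, the output is

$$\bar x_N=\frac1{\Lambda_N}\sum_{n=1}^N\alpha_nx_n,\qquad \bar y_N=\frac1{\Lambda_N}\sum_{n=1}^N\beta_n^Ny_n, \tag{3.5}$$

where $\beta_n^N=\beta_n$ for $n<N$, $\beta_N^N=c_N$, and

$$\Lambda_N=c_N+2\sum_{n<N}c_n=\sum_{n\le N}\alpha_n=\sum_{n\le N}\beta^N_n.$$

The linear systems are $2\times2$ with scalar coefficients. By Lemma 2.1(c), the algorithm is therefore frugal for every $K$, and it stores a fixed number of vectors.

### 3.3 Properties of Algorithm 3.1

As in dual averaging, the analysis follows a quadratic function that accumulates the information received. Here this function contains a term $c\langle x,y\rangle$, and the sign of $c$ alternates between the two half-steps.

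**Lemma 3.2.** *Suppose that*

$$V(x,y)=\tfrac p2\|x\|^2+\tfrac q2\|y\|^2+c\langle x,y\rangle-\langle\xi,x\rangle-\langle\eta,y\rangle+\mathrm{const} \tag{3.6}$$

*is nonnegative. Then the system $pv+cu=\xi$, $qu+cv=\eta$ is solvable, and each solution $(v,u)$ minimizes $V$. Moreover, the following hold for $w,h,k>0$ and all $x,y$.*

*(a) If $-\bar c\le c<c+w\le\bar c\le\min\{ph,q/h\}$ and $x'+ha'=v-hu$, then*
$$V(x,y)-w\langle a'+y,x'-x\rangle\ge\min V+\frac{(\bar c+c)wh}{\bar c+c+w}\|a'+u\|^2.$$

*(b) If $-\bar c\le c-w<c\le\bar c\le\min\{qk,p/k\}$ and $y'+kb'=u+kv$, then*
$$V(x,y)-w\langle b'-x,y'-y\rangle\ge\min V+\frac{(\bar c-c)wk}{\bar c-c+w}\|b'-v\|^2.$$

*Proof.* Nonnegativity implies $c^2\le pq$, so $V$ is convex, and the system is $\nabla V=0$. It is solvable if $c^2<pq$. If $c^2=pq$, then $z\mapsto V(cz,-pz)$ is affine and nonnegative. Hence $c\xi=p\eta$, and $(\xi/p,0)$ is a solution.

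For (a), put $\delta=a'+u$ and $z_\pm=(x-v)\pm h(y-u)$. Since $p\ge\bar c/h$ and $q\ge\bar ch$,

$$V(x,y)\ge\min V+\frac{\bar c+c}{4h}\|z_+\|^2+\frac{\bar c-c}{4h}\|z_-\|^2.$$

Since $x'-v=-h\delta$, polarization gives

$$4h\langle a'+y,x'-x\rangle=\|z_-\|^2-\|z_++2h\delta\|^2.$$

As $\bar c-c-w\ge0$, the left side in (a) is at least

$$\min V+\frac{\bar c+c}{4h}\|z_+\|^2+\frac w{4h}\|z_++2h\delta\|^2.$$

Minimizing over $z_+$ proves (a). Part (b) is part (a) in the variables $(y,-x)$. ∎

The bound $\min\{ph,q/h\}$ is positive for every $h$, which is why no step size has to be excluded.

**Proposition 3.1.** *Under (C1)–(C3), Algorithm 3.1 is well defined. For all $N\ge1$, $a\in Ax$ and $b\in Cy$,*

$$\langle a+y,\bar x_N-x\rangle+\langle b-x,\bar y_N-y\rangle\le\frac{p\|x\|^2+q\|y\|^2}{2\Lambda_N}. \tag{3.7}$$

*In the class SS, the same bound holds for $\mathcal L(\bar x_N,y)-\mathcal L(x,\bar y_N)$, for all $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}f^*$.*

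*Proof.* Start from $V=\frac p2\|x\|^2+\frac q2\|y\|^2$. Subtract $\alpha_n\langle a_n+y,x_n-x\rangle$ in Step 1 and $\beta_n\langle b_n-x,y_n-y\rangle$ in Step 2. Expanding these terms shows that $V$ keeps the form (3.6), with the current $\xi$ and $\eta$. The coefficient $c$ moves from $-c_{n-1}$ to $c_n$ in Step 1, and from $c_n$ to $-c_n$ in Step 2.

By the choice of $h_n$ and $k_n$, Lemma 3.2 applies with $\bar c=c_n$. Inductively, $V$ stays nonnegative and the systems are solvable. The lemma also applies when the last weight $\beta_N$ is replaced by $c_N$, a change that does not affect $(y_N,b_N)$. Thus

$$\sum_{n=1}^N\alpha_n\langle a_n+y,x_n-x\rangle+\sum_{n=1}^N\beta_n^N\langle b_n-x,y_n-y\rangle\le\tfrac p2\|x\|^2+\tfrac q2\|y\|^2. \tag{3.8}$$

Next we verify (3.2). If $h_n>\tau$, then $h_n/\tau=c_n/(p\tau)\le c_n\bar p/p$. If $h_n<\tau$, then $\tau/h_n=c_n\tau/q\le c_n\bar q/q$. The same reasoning applies to $k_n$ and $\sigma$. By (C2), all these ratios are at most $\max\{1,n/2\}$, which settles $n=1$. For $n\ge2$, (C1) gives $c_i\ge ic_n/n$ for $i\le n$, and hence $\Lambda_n\ge nc_n$. In both sums of (3.8), the $n$th weight is at most $2c_n$ and the first $n$ weights add up to at least $\Lambda_n$. So (3.2) holds for both operators.

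If $A=\partial g$, Lemma 3.1 now gives

$$\sum_{n=1}^N\alpha_n\langle a_n,x_n-x\rangle\ge\Lambda_N\big(g(\bar x_N)-g(x)\big)\ge\Lambda_N\langle a,\bar x_N-x\rangle.$$

Otherwise (C3) gives $h_n=\tau$, so $a_n\in Ax_n$, and the inequality between the outer terms follows from monotonicity. The operator $C$ is treated in the same way. Substitution into (3.8) proves (3.7). Keeping the function values proves the last assertion. ∎

## 4 Convergence analysis of Algorithm 3.1

From now on $K$ is arbitrary. The algorithm is run through Remark 2.1 and Lemma 2.1, and its parameters refer to the scaled problem.

### 4.1 Convergence

**Theorem 4.1.** *Let $\tau,\sigma>0$ be arbitrary, and suppose that (1.1) has a solution. Take $(p,q)=(\bar p,\bar q)$ and $c_n\equiv c\in(0,1)$. Then $(x_n,y_n)$ converges weakly to a solution.*

*Proof.* We may assume $L=1$ and $K=I$. Conditions (C1)–(C3) hold, and $h_n=\tau$, $k_n=\sigma$. Hence $a_n\in Ax_n$ and $b_n\in Cy_n$. Let $z_n=(v_n,u_n)$ and $z_n'=(v_n',u_n')$ be the solutions of the systems in Steps 1 and 2. Let $V$ be as in the proof of Proposition 3.1.

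Fix a solution $z^\star$ of (1.1). By monotonicity, $V(z^\star)$ never increases. Lemma 3.2 with $\bar c=1$ shows that each iteration $n\ge2$ increases $\min V$ by at least a fixed positive multiple of

$$\|a_n+u_n\|^2+\|b_n-v_n'\|^2.$$

Since $\min V\le V(z^\star)$, both $\min V$ and $V(z^\star)$ converge. Moreover, $a_n+u_n\to0$ and $b_n-v_n'\to0$.

At the start of iteration $n\ge2$ we have $V(z^\star)-\min V=\frac12\|z_n-z^\star\|_H^2$, where

$$\|(x,y)\|_H^2=p\|x\|^2+q\|y\|^2-2c\langle x,y\rangle.$$

This is an equivalent Hilbert norm because $c^2<1\le pq$. Thus $\|z_n-z^\star\|_H$ converges for every solution $z^\star$.

After Step 1, the gradient of $V$ at $z_n$ is $\alpha_n\big(a_n+u_n,\ \tau(a_n+u_n)\big)$, and its Hessian is a fixed invertible operator. Hence $z_n'-z_n\to0$. Also $x_n-v_n=-\tau(a_n+u_n)$ and $y_n-u_n'=-\sigma(b_n-v_n')$. Therefore

$$(x_n,y_n)-z_n\to0,\qquad(a_n+y_n,\ b_n-x_n)\to0.$$

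The operator $(x,y)\mapsto(Ax+y)\times(Cy-x)$ is maximal monotone, so its graph is sequentially weak-strong closed. Every weak sequential cluster point of $(z_n)$ is thus a solution. Opial's lemma [3, Lemma 2.47], applied in the norm $\|\cdot\|_H$, completes the proof. ∎

### 4.2 Convergence rate

**Theorem 4.2.** *In each of the four classes, take $(p,q)$ and $m$ from (2.3)–(2.4), and let $c_n=\min\{1,n/m\}$. Then, for all $\tau,\sigma>0$ and $N\ge1$,*

$$\operatorname{Gap}(\bar x_N,\bar y_N)\le\frac\Gamma N+\frac{2m\Gamma}{N^2}.$$

*In the class SS, for $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}f^*$ with $\|x\|\le R_x$ and $\|y\|\le R_y$,*

$$\mathcal L(\bar x_N,y)-\mathcal L(x,\bar y_N)\le\frac{LR_xR_y}{2N}+\frac{3D}{N^2}. \tag{4.1}$$

*In the class MM, the choice $c_n\equiv1$ gives $\operatorname{Gap}(\bar x_N,\bar y_N)\le D/(4N-2)$.*

*Proof.* Scale so that $L=R_x=R_y=1$. All four pairs satisfy $pq\ge1$, which gives (C1). Condition (C2) follows from $c_n\le n/m$, and (C3) from $c_n\le1$ and (2.3). Proposition 3.1 bounds the gap by $2\Gamma/\Lambda_N$.

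We have $\Lambda_N=N^2/m$ for $N\le m$ and $\Lambda_N=2N-m$ for $N\ge m$. In both cases $1/\Lambda_N\le1/(2N)+m/N^2$, which proves the first bound. In SS we have $2\Gamma=1$ and $m\le2\kappa+1\le3\kappa$, which gives (4.1). In MM, the choice $c_n\equiv1$ also satisfies (C1)–(C3), and then $\Lambda_N=2N-1$. ∎

**Remark 4.1.** Only the parameters for SS depend on the radii, and only through the ratio $R_x/R_y$. This ratio enters scalar coefficients and leaves the resolvents unchanged. A matrix factorization prepared for one step size can therefore be kept.

## 5 Lower bounds and the minimax rate

We use a resisting oracle in the manner of Nemirovsky [13]. The shift operator below also underlies the fixed-point lower bound of Park and Ryu [18]. The lower bound for large step sizes comes from inserting the inverse of a hard operator, which turns a large step into a small one by (2.1).

### 5.1 Hard operators

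Let $l\ge1$ be an integer and $M=N+1+l$. A *chain* is an orthonormal family $e_1,\dots,e_M$ in $\ell^2$. Put

$$Wr=\sum_{i=1}^{M-1}\langle e_i,r\rangle e_{i+1},\qquad s=\sum_{i=1}^Me_i,\qquad d=\frac1l\sum_{i=N+2}^Me_i.$$

Then $\|W\|\le1$, $(I-W)s=e_1$, $(I-W^*)s=e_M$ and $\|d\|^2=1/l$.

**Lemma 5.1.** *Suppose that a deterministic procedure is given $e_1$, applies each of $W$ and $W^*$ at most $N$ times, and then lists finitely many vectors. There is a chain for which all listed vectors are orthogonal to $e_{N+2},\dots,e_M$. The same holds simultaneously for two chains, each with this budget.*

*Proof.* Fix a unit vector $e_1$. At the $j$th request for $W$, choose a unit vector $e_{j+1}$ orthogonal to $e_1,\dots,e_j$ and to all arguments submitted so far, including the current one. Answer every request using the shift of the vectors chosen so far. At the end, complete the chain with vectors orthogonal to all arguments and all listed vectors.

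The terms omitted from an answer to $W^*r$ have coefficients $\langle e_{i+1},r\rangle$ with $e_{i+1}$ chosen later, so they vanish. Those omitted from the $j$th answer to $Wr$ have coefficients $\langle e_i,r\rangle$ with $i\ge j+1$, so they also vanish. Hence all answers agree with the completed chain. Such a completion is possible at every stage, so the procedure always receives the answers of a genuine chain. For two chains, carry out the construction for each. ∎

**Lemma 5.2.** *Let $\lambda,\rho>0$. There are a maximal monotone operator $T_1$ and a subdifferential $T_2$ such that $0\in T_j(\rho s)$ and $J_{\lambda T_j}$ can be evaluated from $e_1$ with at most one application of each of $W$ and $W^*$. The graph of $T_j$ contains a pair $(x^\circ,a^\circ)$ with $\|x^\circ\|^2\le\rho^2M$ and*

$$a^\circ=-\frac{\rho}{2\lambda}d,\qquad-\langle a^\circ,x^\circ\rangle=\frac{\rho^2}{4\lambda}\qquad(j=1),$$

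$$a^\circ=-\frac{\rho}{8\lambda M}d,\qquad-\langle a^\circ,x^\circ\rangle\ge\frac{\rho^2}{16\lambda M}\qquad(j=2).$$

*Proof.* Subscripts on vectors denote coordinates with respect to the chain.

The map $R(r)=Wr+\rho e_1=\rho s+W(r-\rho s)$ is nonexpansive. Define $T_1$ by $J_{\lambda T_1}=(I+R)/2$. Its graph consists of the pairs

$$\Big(\rho s+\tfrac12(I+W)\zeta,\ \ \tfrac1{2\lambda}(I-W)\zeta\Big),\qquad\zeta\in\ell^2. \tag{5.1}$$

Take $\zeta=-\rho\chi$ with $\chi=(I-W)^{-1}d$. Then $\chi_i=\sum_{j\le i}d_j$ is nondecreasing from $\chi_0:=0$ to $\chi_M=1$. This gives the stated $a^\circ$, and $x_i^\circ=\rho\big(1-(\chi_i+\chi_{i-1})/2\big)\in[0,\rho]$. Since $d_i=\chi_i-\chi_{i-1}$, telescoping gives $\langle d,x^\circ\rangle=\rho/2$.

Next let $P=\frac14(I-W^*)(I-W)$, so that $0\preceq P\preceq I$. The map

$$r\mapsto r-P(r-\rho s)=r-\tfrac14(I-W^*)(r-Wr-\rho e_1)$$

is a nonexpansive gradient of a convex function, and it fixes $\rho s$. It therefore equals $J_{\lambda T_2}$ for a subdifferential $T_2$ with $0\in T_2(\rho s)$.

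Now let $\chi=(I-W)^{-1}(I-W^*)^{-1}d$, so that $\chi_i=\sum_{j\le i}\sum_{k\ge j}d_k\in[d_i,M]$. Evaluating the resolvent at $r=\rho s-\frac\rho{2M}\chi$ gives the stated $a^\circ$ and

$$x^\circ=\rho s-\frac\rho{2M}\Big(\chi-\frac d4\Big).$$

Its coordinates lie in $[\rho/2,\rho]$. Hence $\|x^\circ\|^2\le\rho^2M$ and $\langle d,x^\circ\rangle\ge\rho/2$. ∎

### 5.2 The main result

**Theorem 5.1.** *For all $\tau,\sigma>0$ and $N\ge1$, and in each of the four classes,*

$$\frac{\Gamma}{N+2+\kappa}\le\mathcal E_N\le\frac\Gamma N+\frac{2m\Gamma}{N^2}. \tag{5.2}$$

*In particular, $N\mathcal E_N\to\Gamma$. The following more precise statements also hold.*

*(a) In the class MM,*
$$\frac D{4(N+2+\kappa)}\le\mathcal E_N\le\frac D{4N-2},\qquad D=\max\{1,\tau\sigma L^2\}\Big(\frac{R_x^2}\tau+\frac{R_y^2}\sigma\Big).$$

*(b) In the class SS, $\mathcal E_N\ge LR_xR_y/(2N+4)$. This remains true if the algorithm may choose the step size of every resolvent call adaptively.*

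*(c) In the class SS, for $N\ge\sqrt\kappa$,*
$$\max\Big\{\frac{LR_xR_y}{2N+4},\ \frac D{128(N+1)^2}\Big\}\le\mathcal E_N\le\frac{LR_xR_y}{2N}+\frac{3D}{N^2}.$$

*Proof.* The upper bounds follow from Theorem 4.2. For the lower bounds, scale so that $L=R_x=R_y=1$, and fix an $N$-call algorithm. Then $\kappa=\bar p+\bar q$.

*Four blocks.* An operator $T$ from Lemma 5.2 can be placed in an instance in the following ways.

| Block | $(A,C,K)$ | $1/\lambda$ | Solution | Test point $(x,a;\,y,b)$ |
|---|---|---|---|---|
| P1 | $(T,0,0)$ | $1/\tau$ | $(\rho s,0)$ | $(x^\circ,a^\circ;\,0,0)$ |
| P2 | $(0,T^{-1},I)$ | $\sigma$ | $(\rho s,0)$ | $(x^\circ,0;\,a^\circ,x^\circ)$ |
| D1 | $(0,T,0)$ | $1/\sigma$ | $(0,\rho s)$ | $(0,0;\,x^\circ,a^\circ)$ |
| D2 | $(T^{-1},0,-I)$ | $\tau$ | $(0,\rho s)$ | $(a^\circ,x^\circ;\,x^\circ,0)$ |

In each block, only one of the maps (1.2) depends on the chain. By (2.1), that map costs one evaluation of $J_{\lambda T}$. Lemma 5.1 thus provides a chain for which the output satisfies $\bar x,\bar y\perp d$. At the test point, the expression in (2.2) equals $\langle a^\circ,\bar x-x^\circ\rangle$ in P1 and P2, and $\langle a^\circ,\bar y-x^\circ\rangle$ in D1 and D2. In every case its value is $-\langle a^\circ,x^\circ\rangle$.

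*The classes MM, SM and MS.* By (2.3), $p\in\{1/\tau,\sigma\}$ and $q\in\{1/\sigma,\tau\}$. On $\ell^2\times\ell^2\cong\ell^2$, take the product of a P-block with $1/\lambda=p$ and a D-block with $1/\lambda=q$. Each block uses $T_1$ and has its own chain. For SM take P2 and D1, so that $A=0$. For MS take P1 and D2, so that $C=0$. The instance then belongs to the required class.

Choose $l=\lceil\kappa/2\rceil$ and $\rho^2=1/(N+2+\kappa)$, and select both chains by Lemma 5.1. Assumption 2.1 holds because $\rho^2M\le1$. Since $p,q\le\kappa$, the concatenated test point satisfies

$$\max\{\|x\|^2,\|y\|^2\}\le\rho^2\Big(M+\frac{\kappa^2}{4l}\Big)\le\rho^2(N+2+\kappa)=1.$$

The contributions of the two blocks add. The gap is therefore at least $\rho^2(p+q)/4=\Gamma/(N+2+\kappa)$. This proves (5.2) for these classes, and also (a).

*The class SS.* Take $l=1$, $\rho^2=1/M$, $K=(I-W)/2$, $A=0$ and $C\equiv\frac\rho2e_1$. Both operators are gradients of linear functions, and $(\rho s,0)$ is a solution. Their resolvents, at any step size, depend only on $e_1$. By Lemma 5.1 we may arrange $\bar x\perp e_M$. Testing (2.2) at $x=\rho s$ and $y=-\rho s$ gives

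$$\operatorname{Gap}(\bar x,\bar y)\ge-\frac\rho2\langle e_M,\bar x-\rho s\rangle=\frac1{2(N+2)}.$$

This proves (b), and hence (5.2) for SS.

For (c), take a single block with $T=T_2$ and $1/\lambda=\max\{\bar p,\bar q\}\in[\kappa/2,\kappa]$. This instance lies in SS. Let $l=N+1$, so that $M=2(N+1)$, and let $\rho^2=1/M$. Then $\|\rho s\|=1$ and $\|x^\circ\|\le1$. For $N\ge\sqrt\kappa$ we also have $\|a^\circ\|^2\le\kappa^2/(512(N+1)^4)\le1$. The test point is thus admissible, and the gap is at least

$$\frac1{16\lambda M^2}\ge\frac\kappa{128(N+1)^2}.\qquad∎$$

**Remark 5.1.** Appending the block $(0,0,I)$, with zero solution and zero test point, makes $\|K\|=L$ in each hard instance. The lower bounds therefore do not rely on $L$ overestimating $\|K\|$.

## 6 Further discussions

### 6.1 The cost of mistuned step sizes

The number $\kappa$ measures how far the step sizes are from $\tau=R_x/(LR_y)$ and $\sigma=R_y/(LR_x)$, the only pair for which $\kappa=2$. Let $\varepsilon$ be smaller than a suitable absolute constant. Since $\mathcal E_N$ is nonincreasing, Theorem 5.1 shows that the number of calls needed to reach a gap of $\varepsilon LR_xR_y$ is

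$$\Theta\Big(\frac\kappa\varepsilon\Big)\ \text{ in MM},\qquad\Theta\Big(\frac1\varepsilon+\sqrt{\frac\kappa\varepsilon}\Big)\ \text{ in SS},$$

with absolute implied constants. For convex problems, either step size may be too large or too small by a factor $1/\varepsilon$ without changing the order of the complexity. For CMIPs, the complexity is multiplied by the full mistuning factor.

These are worst-case statements, and they are compatible with the gains observed on particular problems in [9].

### 6.2 Acceleration with constant step sizes

When $A$ is strongly monotone, the methods of [4, 6] achieve $\|x_N-x^\star\|^2=\mathcal O(1/N^2)$ by letting $\tau_n\to0$ and $\sigma_n\to\infty$. The next result settles when the step sizes must vary.

**Theorem 6.1.** *Let $\tau,\sigma,\mu>0$.*

*(a) Suppose that $B=\partial f$ and $A=\partial g$ with $g$ $\mu$-strongly convex. There is a frugal PDSA with the constant step sizes $\tau,\sigma$ such that, for all $N\ge1$, $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}f^*$,*
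$$\mathcal L(\bar x_N,y)-\mathcal L(x,\bar y_N)\le\frac{\bar p\|x\|^2+\max\{\bar q,L^2/\mu\}\|y\|^2}{N^2}.$$
*At a saddle point $(x,y)=(x^\star,y^\star)$, the left side is at least $\frac\mu2\|\bar x_N-x^\star\|^2$.*

*(b) For every $R>0$ and every $N$-call algorithm, there is a CMIP with $A=\mu I$ and $\|K\|=L$ that has a solution with $\|y^\star\|\le R$, $\|x^\star\|\le LR/\mu$ and*
$$\|\bar x-x^\star\|^2\ge\frac{L^2R^2}{(\mu+\sigma L^2)^2(N+2)}.$$

*Proof.* (a) Reduce to $L=1$ and $K=I$; Lemma 2.1 preserves strong convexity. Run Algorithm 3.1 with $c_n=n$, $q=2\max\{\bar q,1/\mu\}$ and initially $p=2\bar p$, making two changes in Step 1.

First, let $\varphi=g-\frac\mu2\|\cdot\|^2$ and $\lambda=\tau/(1+\mu\tau)$. The resolvent $J_{\lambda\partial\varphi}(r)=J_{\tau A}((1+\mu\tau)r)$ is available. Obtain $(x_n,a_n')$ from a virtual call of $\partial\varphi$ at $(v-h_nu)/(1+\mu h_n)$ with step $h_n/(1+\mu h_n)$. Put $a_n=a_n'+\mu x_n$. Then $x_n+h_na_n=v-h_nu$, as before. The ratio of the virtual step to $\lambda$ is $(1/\tau+\mu)/(1/h_n+\mu)$, which lies between $1$ and $h_n/\tau$.

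Second, at the end of Step 1 set $p\leftarrow p+\mu\alpha_n$ and $\xi\leftarrow\xi+\mu\alpha_nx_n$. This corresponds to adding $\frac{\mu\alpha_n}2\|x-x_n\|^2$ to $V$, which keeps $V$ nonnegative.

Here $\Lambda_n=n^2$, so $p\ge2\bar p+\mu(n-1)^2$ throughout iteration $n$. Consequently

$$pq\ge4+2(n-1)^2\ge c_n^2,\qquad c_n\max\{\bar p/p,\bar q/q\}\le n/2.$$

Thus (C1) and (C2) hold with the current value of $p$. The proof of Proposition 3.1 gives (3.2). It also gives (3.8), with the initial $p$ on the right and with each $\langle a_n,x_n-x\rangle$ replaced by

$$\langle a_n,x_n-x\rangle-\tfrac\mu2\|x_n-x\|^2=\langle a_n',x_n-x\rangle+\tfrac\mu2\|x_n\|^2-\tfrac\mu2\|x\|^2.$$

By Lemma 3.1 and Jensen's inequality, the $\alpha_n$-weighted sum of these terms is at least $\Lambda_N(g(\bar x_N)-g(x))$. The terms for $f^*$ are unchanged, and the bound follows. The last assertion follows from the saddle point inequalities and the strong convexity of $\mathcal L(\cdot,y^\star)$.

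(b) Take a chain with $l=1$, and let $\rho=R/\sqrt M$. Let $C=T_1$ with $\lambda=\sigma$, and let $K=L\langle e_M,\cdot\rangle e_M$. Run the algorithm, answering zero to all requests for $K$ and $K^*$. Apply Lemma 5.1, listing $\bar x$ and the arguments of these requests. For the resulting chain, the zero answers are correct and $\bar x\perp e_M$.

Put $\delta=\rho\sigma L^2/(\mu+\sigma L^2)$ and

$$x^\star=-\frac{\rho L}{\mu+\sigma L^2}\,e_M,\qquad y^\star=\rho s-\delta e_M.$$

Then $\mu x^\star+K^*y^\star=0$. Taking $\zeta=-2\delta e_M$ in (5.1) shows that $Kx^\star=-(\delta/\sigma)e_M\in Cy^\star$. So $(x^\star,y^\star)$ is a solution, and it satisfies the stated norm bounds. Its primal part is unique by strong monotonicity. Finally, $\bar x\perp e_M$ gives $\|\bar x-x^\star\|\ge\|x^\star\|$, which is the claim because $M=N+2$. ∎

Part (b) bears on the acceleration question in [9]. For general CMIPs, no deterministic rule for the convex combination and relaxation parameters can give a uniform $\mathcal O(1/N^2)$ rate while the step sizes stay fixed.

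## 7 Conclusions

We determined the leading constant of the minimax gap of primal-dual splitting for every pair of step sizes, in all four classes obtained by letting each operator be maximal monotone or a subdifferential. The product $\tau\sigma\|K\|^2$ need not be bounded for a frugal method to converge. For general CMIPs, however, the optimal rate is attained only when this product equals $1$. For convex problems, convex combination and extrapolation recover the optimal rate from any step sizes.

Two questions remain. Our lower bounds concern deterministic algorithms, and we do not know whether randomization changes the constants. Our rates concern the gap at an averaged point, and it would be useful to find the corresponding constants for the residual of (1.1) with prescribed step sizes.

## References

[1] A. Alotaibi, P. L. Combettes, N. Shahzad. Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn–Tucker set. *SIAM J. Optim.* 24, 2014.

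[2] S. Banert, M. Upadhyaya, P. Giselsson. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. Preprint, 2023.

[3] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[4] R. I. Boţ, E. R. Csetnek, A. Heinrich, C. Hendrich. On the convergence rate improvement of a primal-dual splitting algorithm for solving monotone inclusion problems. *Math. Program.* 150, 2015.

[5] L. Briceño-Arias, F. Roldán, A. Taylor. Douglas–Rachford algorithm with relaxed resolvents: convergence and tight linear rates. arXiv:2611.21377, 2026.

[6] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.

[7] A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.* 159, 2016.

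[8] X. Chang, J. Yang. A golden ratio primal-dual algorithm for structured convex optimization. *J. Sci. Comput.* 87, 2021.

[9] X. Chang, J. Yang, J. Bai, J. Cao. A primal-dual splitting algorithm with convex combination and larger step sizes for composite monotone inclusion problems. arXiv:2510.00437, 2025.

[10] J. Eckstein, B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. *Math. Program.* 111, 2008.

[11] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.* 2, 1992.

[12] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 1965.

[13] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.

[14] Yu. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. *Math. Program.* 109, 2007.

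[15] M. Nilsson, A. Åkerman, P. Giselsson. Extending Douglas–Rachford splitting for convex optimization. arXiv:2511.19637, 2025.

[16] D. O'Connor, L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Math. Program.* 179, 2020.

[17] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.

[18] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *Proc. ICML*, 2022.

[19] E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.* 182, 2020.

[20] M. Upadhyaya. The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423, 2026.

[21] T. Valkonen. Inertial, corrected, primal-dual proximal splitting. *SIAM J. Optim.* 30, 2020.

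[22] B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.* 38, 2013.
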